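# The exact convergence rate of stochastic gradient descent with Pflug's diagnostic

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical way to tune stochastic gradient descent is to keep the learning rate constant until the running sum of inner products of successive gradients turns negative, and then to halve it. Chee and Toulis (2018) left the analysis of this procedure open. We determine its rate for smooth, strongly convex problems with bounded gradients. The procedure converges almost surely, and its mean squared error after $n$ iterations is

$$\frac{e^{O(\log^* n)}}{\log n\cdot\log\log n\cdot\log\log\log n\cdots},$$

as both an upper and a lower bound. This holds on every such problem with noise at the optimum, for every fixed burn-in and discount factor, and for both explicit and implicit updates. Only $\log^* n+O(1)$ of the alarms are not false. We also find the limit law of a single run of the diagnostic, which confirms, for alarms that are not false, the conjecture that the iterate at activation has forgotten its starting point. Finally, if the burn-in grows like $\gamma^{-a}$ as the learning rate $\gamma$ decreases, then the almost sure convergence exponent is exactly $a/2$ for $a<1$, whereas the squared error is at most $n^{-1+o(1)}$ for $a=1$.

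## 1 Introduction

Let $z_n=(x_n,y_n)$ be iid data, and consider the problem of finding

$$\theta_\star=\arg\min_{\theta\in\mathbb R^p}f(\theta),\qquad f(\theta)=\mathbb E\,\ell(\theta;z).$$

Sampling with replacement from a finite data set is a special case. Stochastic gradient descent (SGD) and its implicit version (ISGD) are, respectively,

$$\theta_n=\theta_{n-1}-\gamma\nabla\ell(\theta_{n-1};z_n),\qquad \theta_n=\theta_{n-1}-\gamma\nabla\ell(\theta_n;z_n).\tag{1}$$

With a constant rate $\gamma$, both have a transient phase of about $1/\gamma$ iterations, up to a logarithm. A stationary phase follows, in which the squared error is of order $\gamma$. If an oracle announced the end of each transient phase, then halving $\gamma$ at each announcement would give the optimal error $O(1/n)$ (Pesme et al., 2020).

Pflug's diagnostic is the classical substitute for that oracle. It adds up the inner products of successive stochastic gradients and raises an alarm when the sum is negative. Halving the rate at every alarm gives the procedures SGD$^{1/2}$ and ISGD$^{1/2}$ of Chee and Toulis (2018). This paper answers the two basic questions about them: whether they converge, and how fast.

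### 1.1 Related work and contributions

The use of successive gradients to control the learning rate goes back to Kesten (1958); see also Delyon and Juditsky (1993). The running sum is due to Pflug (1983, 1990). Chee and Toulis (2018) computed its expected increments for quadratic losses and bounded them for generalized linear losses. They asked for three further results: the validity and power of the test, the law of the error at activation, and an analysis of the halving procedure.

The closest earlier work is Pesme et al. (2020). They showed that the mean increment at stationarity is only of order $\gamma$. For quadratic objectives with symmetric additive noise, started from the stationary law of the previous rate, they also showed that the sign of the statistic after $O(\gamma^{-\alpha})$ steps is asymptotically a fair coin for every $\alpha<2$. False alarms are therefore common. This gives no rate, and it does not decide whether the false alarms freeze the procedure at a wrong point. The answer turns out to depend on events whose probability tends to zero.

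Other diagnostics have been proposed by Yaida (2019), Lang et al. (2019), Pesme et al. (2020) and Li and Xie (2025). Aolaritei and Jordan (2025) give stopping rules that certify accuracy rather than stationarity. We know of no earlier convergence rate for halving with Pflug's statistic.

Our proofs borrow two tools. One is the Gaussian coupling of Einmahl (1987). The other is the time-reversal relation between persistence probabilities and expected maxima, as used by Dembo et al. (2013) and Aurzada et al. (2018). The Gaussian limit of the stationary law itself is classical (Pflug, 1986).

#### 1.1.1 Overview of results and contributions

In Section 2 we study one run of the diagnostic. It stops either almost immediately or after about $\gamma^{-2}$ steps, and in the second case the iterate is asymptotically stationary. Section 3 contains the main result, Theorem 3, which gives the rate of SGD$^{1/2}$ and ISGD$^{1/2}$. In Section 4 we determine how fast the burn-in must grow to repair them. All proofs are in the appendix.

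## 2 Convergence diagnostic

We work throughout under the following conditions.

**Assumption 1.**

(a) The loss is twice continuously differentiable in $\theta$, and $Q(z)\preceq\nabla^2\ell(\theta;z)\preceq LI$, where $Q(z)\succeq0$ and $\mathbb EQ(z)\succeq2\mu I$ for some $\mu>0$. The Hessian of $f$ is Lipschitz.

(b) The vector $\xi=\nabla\ell(\theta_\star;z)$ is bounded, and $\Sigma=\mathbb E\,\xi\xi^\top\ne0$.

(c) All learning rates are at most $\gamma_0\le1/L$. Some bounded set $\Theta$ contains $\theta_0$ and $\theta_\star$ and is mapped into itself by every update with such a rate.

Condition (c) holds for a large ball whenever the individual losses are uniformly strongly convex. This covers ridge-penalized linear and logistic regression with bounded data. It also holds for unpenalized least squares on a finite data set. There each update is a convex combination of the identity and a projection onto one of finitely many hyperplanes. The orbit of a point under all products of such projections is bounded (Aharoni et al., 1984; Meshulam, 1996), so we can take the convex hull of the orbits of $\theta_0$ and $\theta_\star$.

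Write $H=\nabla^2f(\theta_\star)$, and let $V$ solve $HV+VH=\Sigma$.

> **Algorithm 1: Pflug diagnostic.**
> **Input:** start $\theta_0$, rate $\gamma$, burn-in $b\ge1$, and a vector $g_0$ (zero by default).
> 1. Set $S_0=0$.
> 2. For $n=1,2,\dots$, compute $\theta_n$ by (1), and set $g_n=(\theta_{n-1}-\theta_n)/\gamma$ and $S_n=S_{n-1}+g_n^\top g_{n-1}$.
> 3. Stop at $\tau=\min\{n>b:S_n<0\}$.

The vector $g_0$ lets a run inherit a gradient from the previous run. It is always bounded by a constant.

For SGD put $F=f$. For ISGD let $F$ be the expectation of the Moreau envelope $\min_u\{\ell(u;z)+\|u-\theta\|^2/(2\gamma)\}$. In both cases the conditional mean of $g_n$ given the past is $\nabla F(\theta_{n-1})$.

**Theorem 1.** *The statistic satisfies*

$$S_n=g_1^\top g_0+\frac{F(\theta_0)-F(\theta_{n-1})}{\gamma}+M_n-D_n,\tag{2}$$

*where $M_n$ is a martingale with bounded increments and*

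$$\frac{\mu\gamma}2\sum_{j=1}^{n-1}\|g_j\|^2\le D_n\le\frac{L\gamma}2\sum_{j=1}^{n-1}\|g_j\|^2 .$$

*Consequently $\mathbb E\tau\le C(b\gamma^{-1}+\gamma^{-2})$, with $C$ independent of $b$ and $\gamma$.*

*Remarks.* The statistic stores the decrease of the loss, magnified by $1/\gamma$. Once the loss stops decreasing, this store is spent at a speed of order $\gamma$. That is the origin of the time scale $\gamma^{-2}$.

### 2.1 Validity, power and the error at activation

Call a run *long* if $\tau>\gamma^{-1/4}$, and *short* otherwise. A short run covers a vanishing fraction of the relaxation time $1/\gamma$, so we regard its alarm as false.

**Theorem 2.** *Fix $b$ and $\theta_0\ne\theta_\star$, take $g_0=0$, and let $\gamma\to0$.*

*(a) For every $\delta>0$, the probability that $\gamma^{-\delta}\le\tau\le\gamma^{-2+\delta}$ vanishes faster than any power of $\gamma$.*

*(b) The probability of a long run eventually lies between $c\|\theta_0-\theta_\star\|^2$ and $C\|\theta_0-\theta_\star\|^2$, where $c,C>0$ do not depend on $\theta_0\in\Theta$.*

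*(c) Conditionally on a long run, $\big(\gamma^2\tau,\ (\theta_\tau-\theta_\star)/\sqrt\gamma\big)$ converges in law to an independent pair $(T,Z)$. Here $Z\sim\mathcal N(0,V)$, and $T$ is the first zero of*

$$f(\theta_0)-f(\theta_\star)-\tfrac12\operatorname{tr}(H\Sigma)\,t+B_t,\tag{3}$$

*where $B$ is a Brownian motion with variance $\operatorname{tr}(\Sigma^2)$ per unit time.*

*Remarks.* The law of $Z$ does not involve $\theta_0$. This is the loss of memory that Chee and Toulis observed in simulations and proposed to prove. The starting point is recorded in the activation time instead, whose limit is inverse Gaussian with mean $2(f(\theta_0)-f(\theta_\star))/\operatorname{tr}(H\Sigma)$.

Part (a) says that the diagnostic almost never fires on the time scale $1/\gamma$ that it is meant to detect. Part (b) says that the chance of avoiding a false alarm is proportional to the current squared error. This feedback determines the rate in the next section.

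## 3 The rate of SGD$^{1/2}$ and ISGD$^{1/2}$

> **Algorithm 2: Halving procedure.**
> **Input:** start $\theta_0$, rate $\gamma_0$, burn-in $b\ge1$, discount $\rho\in(0,1)$.
> For stages $k=0,1,2,\dots$, run Algorithm 1 from the current iterate with rate $\gamma_k=\gamma_0\rho^k$. Take $g_0=0$ in stage $0$. In later stages take $g_0$ to be the last gradient of the previous stage divided by $\rho$.

With $\rho=1/2$ this is the pseudocode of Chee and Toulis, run without its final stopping rule. Our proofs apply equally if $g_0=0$ in every stage. In statements about Algorithm 2, $n$ counts iterations over all stages.

Let $\log^*n$ be the number of logarithms needed to bring $n$ to at most $1$. Define $\Psi(t)=1$ for $t\le1$ and $\Psi(t)=t\,\Psi(\log t)$ for $t>1$. Then

$$\Psi(\log n)=\log n\cdot\log\log n\cdot\log\log\log n\cdots,$$

where the product runs over the factors that exceed $1$.

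**Theorem 3.** *Run Algorithm 2 with either update in (1), any $b$ and any $\rho$.*

*(a) There is a constant $C$ such that, for all large $n$,*

$$\frac{C^{-\log^*n}}{\Psi(\log n)}\le\mathbb E\|\theta_n-\theta_\star\|^2\le\frac{C^{\log^*n}}{\Psi(\log n)}.$$

*(b) Almost surely $\theta_n\to\theta_\star$, and*

$$\limsup_{n\to\infty}\frac{\log\|\theta_n-\theta_\star\|^2}{\log\log n}=-1 .$$

*(c) Almost surely, the number of long stages begun by iteration $n$ is $\log^*n+O(1)$, with a random constant in the $O(1)$ term.*

*Remarks.* The factor $C^{\log^*n}$ is negligible against every fixed iterated logarithm. Thus, for each fixed $j$, the mean squared error is the reciprocal of $\log n\cdots\log^{(j-1)}n\cdot(\log^{(j)}n)^{1+o(1)}$.

The lower bound holds on every problem that satisfies Assumption 1, however well conditioned. Chee and Toulis suggested three safeguards: implicit updates, a longer burn-in and a milder discount. None of them changes the rate. On the other hand, the procedure never freezes permanently.

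### 3.1 Illustration

The following heuristic describes the mechanism behind the proof. Take $\rho=1/2$ and suppose that stage $l$ is long. It leaves a squared error of order $2^{-l}$. Each later stage then avoids a false alarm with probability of order $2^{-l}$, and the short stages hardly move the iterate. The next long stage therefore has index about $2^l$, and its learning rate is about $2^{-2^l}$. The indices of the long stages form a tower of exponentials, which is part (c).

Now let $m_k$ be the mean squared error at the start of stage $k$. Errors much larger than $1/k$ would already have been corrected. So $m_k$ is dominated by paths whose error is about $1/k$, and these had a long stage near index $\log_2k$. Such a stage occurs with probability of order $m_{\log_2k}$, so

$$m_k\approx m_{\log_2 k}/k.$$

Iterating gives $1/\Psi(k)$. Finally, only stages with $k=O(\log n)$ can move the iterate appreciably within $n$ iterations.

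## 4 Extension to a growing burn-in

Since no fixed burn-in changes the rate, we let it grow as the learning rate decreases.

**Theorem 4.** *Run Algorithm 2 with burn-in $b_k=\lceil b\gamma_k^{-a}\rceil$ in stage $k$, where $b>0$. Almost surely,*

$$\limsup_{n\to\infty}\frac{\log\|\theta_n-\theta_\star\|^2}{\log n}\quad\begin{cases}=-a/2,&0<a<1,\\ \le-1,&a=1.\end{cases}$$

*Remarks.* The exponent is discontinuous at $a=1$. For $a<1$, progress relies on the signal in the statistic. A burn-in of length $b_k$ detects a squared error only above $b_k^{-1/2}$, which limits the exponent to $a/2$.

For $a=1$ and $\rho=1/2$, the modification is to double the burn-in at each halving. It works for every $b>0$, without knowledge of $\mu$. The proof shows that the extra speed comes from the noise in the statistic, whose heavy-tailed excursions supply enough long stretches of constant learning rate.

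## 5 Conclusion

Halving the learning rate with Pflug's diagnostic is consistent, and its rate is the reciprocal of the product of the iterated logarithms of $n$, up to a factor $e^{O(\log^*n)}$. The alarms that are not false certify stationarity in the limit, but they are extremely rare. A burn-in proportional to $1/\gamma$ restores a nearly optimal almost sure rate.

The results have three limitations. We do not resolve the factor $e^{O(\log^*n)}$. Assumption 1 excludes streams of unbounded features and unpenalized logistic loss. The statements are also asymptotic, so they are compatible with good performance over the first few stages.

## A Proofs of theorems

Positive constants $c,C$ may change from line to line. They may depend on the problem, on $\Theta,\gamma_0,b,\rho$, and on fixed exponents. They do not depend on the starting point or the rate of a run. Except in Theorem 1, $\gamma$ is small and stage indices are large.

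For one run, write $\Delta_n=\theta_n-\theta_\star$ and $\xi_n=\nabla\ell(\theta_\star;z_n)$, and let $\mathcal F_n$ be the history. We continue a run beyond $\tau$ when convenient. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\gamma^q)$ for every $q$.

### A.1 Proof of Theorem 1

The Hessian of the Moreau envelope is $\nabla^2\ell\,(I+\gamma\nabla^2\ell)^{-1}$ evaluated at the proximal point. It lies between $Q(z)/2$ and $LI$. Hence, for both updates,

$$\mu I\preceq\nabla^2F\preceq LI,\qquad\|g_n\|\le C,\qquad\|g_n-\nabla\ell(\theta_{n-1};z_n)\|\le\gamma L\|g_n\|.$$

The $L^2$ norm of $\nabla\ell(\theta;z)$ is at least $\mu\|\theta-\theta_\star\|$, and also at least $\sqrt{\operatorname{tr}\Sigma}-L\|\theta-\theta_\star\|$. Therefore

$$\inf_\theta\mathbb E\|\nabla\ell(\theta;z)\|^2\ge c,\qquad\mathbb E(\|g_n\|^2\mid\mathcal F_{n-1})\ge c.\tag{4}$$

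Let $M_n=\sum_{j=1}^{n-1}(g_{j+1}-\nabla F(\theta_j))^\top g_j$. Since $\gamma g_j=\theta_{j-1}-\theta_j$, Taylor's theorem gives

$$\gamma\nabla F(\theta_j)^\top g_j=F(\theta_{j-1})-F(\theta_j)-\tfrac12\gamma^2g_j^\top\nabla^2F(\tilde\theta_j)g_j$$

for some $\tilde\theta_j$ between $\theta_{j-1}$ and $\theta_j$. Summing proves (2).

Bounded increments give $S_{\tau\wedge n}\ge-Cb$. Optional stopping in (2), together with (4), yields $c\gamma\,\mathbb E(\tau\wedge n)\le Cb+C/\gamma$. Let $n\to\infty$. ∎

### A.2 Estimates for one run

**Lemma 1.** *Fix $\delta,K>0$. The following statements hold w.o.p.*

*(i) If the rates $\eta_j\le\gamma$ are predictable and $\Gamma_n=\sum_{j\le n}\eta_j$, then $\|\Delta_n\|\le e^{-\mu\Gamma_n/2}\|\Delta_0\|+\gamma^{1/2-\delta}$ for all $n\le\gamma^{-K}$.*

*(ii) At constant rate, $\|\theta_n-\theta_0\|\le2L\gamma n\|\Delta_0\|+\gamma^{1-\delta}\sqrt n$ for all $n\le1/(2L\gamma)$.*

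*(iii) At constant rate, if $\|\Delta_0\|^2\ge\gamma^\kappa$ for a fixed $\kappa\in(0,1/2)$, then $S_n\ge c\gamma^\kappa\min(n,1/\gamma)$ for all $\gamma^{-2\kappa-\delta}\le n\le\gamma^{-2+2\kappa+\delta}$.*

*Proof.* (i) Put $r_j=(\|\Delta_j\|^2+\gamma)^{1/2}$. Expand $\|\Delta_j\|^2$, and use strong convexity and the concavity of the square root. This gives

$$r_j\le(1-\mu\eta_j/2)r_{j-1}+C\eta_j\sqrt\gamma+\eta_j\varepsilon_j,$$

where the $\varepsilon_j$ are bounded martingale differences. Let $X_0=0$ and $X_j=(1-\mu\eta_j/2)X_{j-1}+\eta_j\varepsilon_j$. Then $r_n\le e^{-\mu\Gamma_n/2}r_0+C\sqrt\gamma+X_n$.

With $t=\mu\eta_j/2$, Hoeffding's lemma and convexity give

$$\mathbb E(e^{X_j/\sqrt\gamma}\mid\mathcal F_{j-1})\le e^{(1-t)X_{j-1}/\sqrt\gamma+tC}\le e^{X_{j-1}/\sqrt\gamma}+e^C .$$

So $\mathbb Ee^{X_n/\sqrt\gamma}\le1+Cn$. Apply Markov's inequality and a union bound over $n$.

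(ii) Let $U_n=\sum_{j\le n}(g_j-\nabla F(\theta_{j-1}))$. Sum the updates, use $\|\nabla F(\theta_j)\|\le L\|\Delta_0\|+L\|\theta_j-\theta_0\|+C\gamma$, and absorb the middle term on the left. For $n\le1/(2L\gamma)$ we obtain the pathwise bound

$$\max_{j\le n}\|\theta_j-\theta_0\|\le2L\gamma n\|\Delta_0\|+2\gamma\max_{j\le n}\|U_j\|+C\gamma.\tag{5}$$

Now apply Azuma's inequality.

(iii) For $j\ge2$,

$$\mathbb E(g_j^\top g_{j-1}\mid\mathcal F_{j-2})=\|\nabla f(\theta_{j-2})\|^2+O(\gamma).\tag{6}$$

Apply Azuma's inequality to the odd and the even terms separately. W.o.p., for all $n\le\gamma^{-2}$,

$$S_n\ge\sum_{j<n}\|\nabla f(\theta_j)\|^2-\gamma^{-\delta/4}\sqrt n .$$

By (ii), $\|\Delta_j\|\ge\|\Delta_0\|/2$ for $j\le1/(8L\gamma)$. The sum is therefore at least $c\gamma^\kappa\min(n,1/\gamma)$. In the stated range this is at least $c\gamma^{-\delta/2}\sqrt n$. ∎

**Lemma 2.** *For every $N$, the data can be coupled with independent Brownian motions $W$ and $B$, with covariance $\Sigma$ and variance $v=\operatorname{tr}(\Sigma^2)$ per unit time, so that with probability at least $1-CN^{-0.1}$,*

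$$\Big\|\sum_{j=1}^n\xi_j-W_n\Big\|+\Big|\sum_{j=2}^n\xi_j^\top\xi_{j-1}-B_n\Big|\le N^{0.45}\quad\text{for all }n\le N.\tag{7}$$

*Suppose also that $N\le\gamma^{-2}$, $r\ge\gamma^{1/2-\delta}$ and $\|\Delta_0\|\le r$. Then w.o.p. on the event (7), for all $n\le N$,*

$$S_n=\sum_{j<n}\|\nabla f(\theta_j)\|^2+B_n+O\big(N^{0.45}+\gamma N+\gamma^{-\delta}r\sqrt N\big),\tag{8}$$

*and the sum in (8) is at most $Cr^2N$.*

*Proof.* We use the following result of Einmahl (1987). Given $t>0$, independent centered vectors $V_i\in\mathbb R^d$ can be coupled with independent centered Gaussian vectors of the same covariances, so that some pair of corresponding partial sums differs by more than $t$ with probability at most $C_dt^{-3}\sum_i\mathbb E\|V_i\|^3$.

Split time into blocks of length $m=\lceil\sqrt N\rceil$. Let $V_i\in\mathbb R^{p+1}$ consist of the sum of the $\xi_j$ in block $i$ and the sum of the $m-1$ products $\xi_j^\top\xi_{j-1}$ inside that block. These vectors are iid, and $\mathbb E\|V_i\|^3\le Cm^{3/2}$. Their covariance is $\operatorname{diag}(m\Sigma,(m-1)v)$, because $\mathbb E[\xi_i\,\xi_j^\top\xi_{j-1}]=0$ for all $i,j$. The two Gaussian components are therefore independent.

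Taking $t=N^{0.45}/4$ gives failure probability $CN^{-0.1}$. Add an independent $\mathcal N(0,v)$ variable to the last Gaussian coordinate of each block, and interpolate by Brownian bridges. The added variables, the omitted products and the oscillations within blocks contribute $O(N^{0.3})$, outside an event of superpolynomially small probability. This proves (7).

For (8), the difference $g_j^\top g_{j-1}-\xi_j^\top\xi_{j-1}$ is $O(\|\Delta_{j-2}\|+\gamma)$ and has conditional mean (6). By Lemma 1(i), $\|\Delta_j\|\le2r$ for all $j\le N$ w.o.p. Multiply the $j$th difference by $1\{\|\Delta_{j-2}\|\le2r\}$, and apply Azuma's inequality to the odd and the even terms. ∎

**Lemma 3.** *Fix $b$, and suppose that $\|\Delta_0\|^2\ge\gamma^{1/10}$. There are a stopping time $\nu\ge\lfloor\gamma^{-3/2}\rfloor$ and a vector $Z\sim\mathcal N(0,V)$, independent of $\mathcal F_\nu$, with the following property. Outside an event of probability $C\gamma^c$, a long run satisfies*

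$$0\le\tau-\nu\le2\gamma^{-1.003},\qquad\|\Delta_\tau/\sqrt\gamma-Z\|\le\gamma^{0.01}.$$

*Proof.* Put $s=\gamma^{-0.501}$, $r=\gamma^{0.499}$ and $N=\lceil\gamma^{-1.003}\rceil$. Let $\nu$ be the first $n\ge\lfloor\gamma^{-3/2}\rfloor$ with $S_n\le s$, truncated at $\lceil\gamma^{-3}\rceil$.

By Lemma 1(iii), w.o.p. the statistic is positive on $[\gamma^{-1/4},\gamma^{-3/2}]$ and exceeds $s$ at the end of this interval. By Theorem 1 and Lemma 1(i), outside probability $C\gamma$ a long run therefore has

$$\tau>\nu,\qquad S_\nu=s+O(1),\qquad\|\Delta_\nu\|\le r.$$

Condition on such a history, and apply Lemma 2 from time $\nu$ with $\delta=0.001$. Outside probability $C\gamma^c$, we have $S_{\nu+n}=s+B_n+o(\gamma^{-0.46})$ for all $n\le N$.

*The activation time.* Let $t_-$ and $t_+$ be the times at which $B$ first reaches $-s+\gamma^{-0.46}$ and $-s-\gamma^{-0.46}$. By the reflection principle, outside probability $C\gamma^c$,

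$$t_-\ge\gamma^{-1.001},\qquad t_+\le N-1,\qquad t_+-t_-\le\gamma^{-0.94}.$$

The oscillation of $B$ over unit intervals is negligible w.o.p., so $t_-\le\tau-\nu\le\lceil t_+\rceil$. Apply Lemma 1(ii) from every time in the window. It gives $\Delta_\tau=\Delta_{\nu+\lfloor t_-\rfloor}+O(\gamma^{0.52})$.

*The iterate.* Write $\Delta_j=(I-\gamma H)\Delta_{j-1}-\gamma\xi_j-\gamma\zeta_j$. While $\|\Delta_{j-1}\|\le2r$, the remainder $\zeta_j$ is $O(r)$ and has conditional mean $O(r^2)$. By Azuma's inequality, its accumulated effect in this stable recursion is $O(\gamma^{0.99})$ w.o.p.

By (7) and summation by parts, replacing the $\xi_j$ with the increments of $W$ costs $O(\gamma N^{0.45})$. The initial condition is negligible after $\lfloor\gamma^{-1.001}\rfloor$ steps. Hence

$$\Delta_\tau=Y_{\lfloor t_-\rfloor}+O(\gamma^{0.52}),\qquad Y_n=-\gamma\sum_{j=1}^n(I-\gamma H)^{n-j}(W_j-W_{j-1}).$$

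The time $t_-$ is a function of $B$, so it is independent of $Y$. For $n\ge\lfloor\gamma^{-1.001}\rfloor$, the vector $Y_n/\sqrt\gamma$ is centered Gaussian with covariance $V+O(\gamma)$. Conditionally on $\mathcal F_\nu$ and $B$, we can therefore couple $Y_{\lfloor t_-\rfloor}/\sqrt\gamma$ to $Z\sim\mathcal N(0,V)$ with $L^2$ error $O(\sqrt\gamma)$. On the remaining histories, draw $Z$ independently. ∎

**Lemma 4.** *Fix $b$.*

*(i) For $1\le t\le\gamma^{-1/4}$, we have $\mathbb P(\tau>t)\le C(\|\Delta_0\|^2+t^{-1/2})$.*

*(ii) If a stage of Algorithm 2 starts at $\theta_0$, then with probability at least $c\|\Delta_0\|^2$ this stage or the next is long. If $g_0=0$, the bound holds for the stage itself.*

*Proof.* Let $h_j=\nabla\ell(\theta_0;z_j)$ and $R_n=\sum_{j=1}^nh_j^\top h_{j+1}$. The drift of $R$ is $d=\|\nabla f(\theta_0)\|^2\asymp\|\Delta_0\|^2$. Over $O(\gamma^{-1/4})$ steps, replacing the $g_j$ by the $h_j$ changes sums of inner products by $O(\gamma^{1/2})$. This remains true if the rate is reduced along the way.

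Put $a_n=\mathbb E(\min_{1\le j\le n}R_j)_+$. Reversing the order of $h_1,\dots,h_{n+1}$ shows that

$$a_n=\mathbb E\Big(\max_{0\le j\le n}R_j-\max_{0\le j<n}R_j\Big).$$

Thus $a_1+\dots+a_n=\mathbb E\max_{0\le j\le n}R_j$. This lies in $[nd,\,nd+C\sqrt n]$, by Doob's inequality for the odd and the even terms. Since $a_n$ is nonincreasing,

$$d\le a_n\le d+Cn^{-1/2}.\tag{9}$$

By (4) and boundedness, $\|h_1\|\ge c$ with probability at least $c$. Cover the unit sphere by finitely many caps of angular diameter at most $\pi/3$. This gives a set of data points, of probability at least $c_1$, any two of whose gradients at $\theta_0$ have inner product at least $c_1$. The constant $c_1>0$ does not depend on $\theta_0$. Call the first $J$ samples *aligned* if they all lie in this set. This has probability at least $c_1^J$.

(i) We may assume that $t$ is large. Put $n=\lfloor t\rfloor-1$. If $\tau>t$, then $\min_{j\le n}R_j\ge-C$. Prepend $J$ aligned samples to such a walk, with $J$ a large constant. All partial sums of the new walk are at least $c_1$. Hence $c_1^J\,\mathbb P(\tau>t)\le a_n/c_1$, and (9) applies.

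(ii) Suppose that the first $J$ samples are aligned. The statistic then increases at steps $2,\dots,J$. So the stage either ends at step $b+1$ or is still running at step $J$, and the first case is impossible if $g_0=0$. In the first case the next stage has a nonnegative first term and positive later terms, so it is still running at step $J$. In both cases, for large $J$,

$$\text{the running statistic at step }J\text{ lies in }[cJ,CJ].\tag{10}$$

By (9) and bounded increments, the walk built from $h_{J+1},h_{J+2},\dots$ stays positive for $2(\rho\gamma)^{-1/4}$ steps with probability at least $cd$. This event is independent of the first $J$ samples. For a large constant $J$, the margin in (10) covers both the connecting inner product and the approximation error. The running stage is then long. ∎

### A.3 Proof of Theorem 2

Part (a) is Lemma 1(iii) with $\kappa$ and $\delta$ small. Part (b) is Lemma 4.

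For (c), multiply (2) by $\gamma$. The first $\gamma^{-3/2}$ steps contribute $o_P(1)$ to $\gamma M_n$ and $\gamma D_n$. From then until time $\gamma^{-3}$, Lemma 1(i) gives $\theta_j=\theta_\star+o(1)$, and so $g_j=\xi_j+o(1)$. By dominated convergence, $\nabla^2F(\tilde\theta_j)=H+o(1)$. Also $F\to f$ uniformly on $\Theta$.

By (7) and the law of large numbers, the process $\gamma S_n$ with $n=\lfloor\gamma^{-3/2}+t\gamma^{-2}\rfloor$ converges in law to (3), locally uniformly in $t\ge0$. The limit is determined by the data after time $\gamma^{-3/2}$. The convergence therefore persists after conditioning on a long run, an earlier event whose probability is bounded below.

First passage times are almost surely continuous at Brownian paths, so $\gamma^2\tau\Rightarrow T$. By Lemma 3, $\gamma^2\tau=\gamma^2\nu+o_P(1)$ and $\Delta_\tau/\sqrt\gamma=Z+o_P(1)$ on a long run, with $Z$ independent of $\mathcal F_\nu$. ∎

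### A.4 Proof of Theorem 3

Let stage $k$ start at iteration $n_k$, with history $\mathcal G_k$ and squared error $e_k$. Let $\tau_k$ be its length and $\mathcal A_k$ the event that it is long. Put

$$m_k=\mathbb Ee_k,\qquad u_k=\mathbb P(\mathcal A_k),\qquad\lambda=\lambda(k)=\frac{\log k}{\log(1/\rho)}.$$

Then $\gamma_l\asymp1/k$ when $l=\lambda+O(1)$.

**Step 1: Transition estimates.** Lemma 4 gives

$$\mathbb P(\mathcal A_k\mid\mathcal G_k)\le C(e_k+\gamma_k^{1/8}),\qquad\mathbb P(\mathcal A_k\cup\mathcal A_{k+1}\mid\mathcal G_k)\ge ce_k.\tag{11}$$

Applying the second bound to successive pairs of stages, we get

$$\mathbb P(\text{stages }j,\dots,j+m-1\text{ are short and start with squared error}\ge t\mid\mathcal G_j)\le Ce^{-ctm}.\tag{12}$$

For all $t>0$,

$$\begin{aligned}\mathbb P(\mathcal A_l,\ e_{l+1}\le t\gamma_l)&\le C\sqrt t\,u_l+C\gamma_l^c,\\ \mathbb P(\mathcal A_l,\ e_{l+1}\ge t\gamma_l)&\le Ct^{-2}u_l+C\gamma_l^c.\end{aligned}\tag{13}$$

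When $e_l\ge\gamma_l^{1/10}$, this follows from Lemma 3 and $V\ne0$. Otherwise (11) bounds the conditional probability of $\mathcal A_l$ itself by $C\gamma_l^{1/10}$.

A short stage $j$ moves the iterate by at most $C\gamma_j^{3/4}$. Therefore

$$\text{consecutive short stages of index}\ge l\text{ move the iterate by at most }C\gamma_l^{3/4}\text{ in total.}\tag{14}$$

Put $t_k=(\log k)^2/k$. We claim that

$$\mathbb P(e_k>t_k)\le Ck^{-3}.\tag{15}$$

By (13), outside an event exponentially small in $k$, every long stage $l\ge k/2$ leaves $e_{l+1}\le\gamma_l^{1/2}$. If such a stage occurs before $k$, apply (14) after the last one to get $e_k\le t_k$. If none occurs and $e_k>t_k$, then (14) gives $e_j\ge t_k/2$ for $k/2\le j<k$, and (12) applies.

**Step 2: Short stages rarely land near $\theta_\star$.** We show that

$$\mathbb P(\text{all stages in }[\lambda/10,k)\text{ are short})\le Ck^{-c}.\tag{16}$$

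By (15), we may intersect this event with $\{e_k\le t_k\}$. Put $l_0=\lceil\lambda/10\rceil$, $l_1=\lceil\lambda/3\rceil$ and $l_2=\lceil\lambda\rceil$. By (14), the event then implies

$$e_j\le\gamma_j^{1/2}\quad(l_0\le j\le l_2),\qquad\sqrt{e_{l_2}}\le\gamma_{l_1}.$$

From stage $l_0$ on, kill the procedure as soon as a stage is long or starts with $e_j>\gamma_j^{1/2}$. While it is alive, Lemma 4(i) gives

$$\mathbb P(\tau_j>t,\ \text{stage }j\text{ is short}\mid\mathcal G_j)\le Ct^{-1/2}\quad\text{for all }t>0.\tag{17}$$

Put $y_j=\sqrt{e_j}/\gamma_j$. For a constant $A$, let $\Phi_j=\min\{1,(A/y_j)^{1/2}\}$ while the procedure is alive, and $\Phi_j=0$ afterwards.

Suppose that $y_j\ge A$. We have $y_{j+1}\ge(y_j-C\tau_j)/\rho$, which is at least $y_j/\sqrt\rho$ unless $\tau_j>cy_j$. By (17),

$$\mathbb E(\Phi_{j+1}\mid\mathcal G_j)\le(\rho^{1/4}+CA^{-1/2})\Phi_j.$$

Fix $A$ so that this factor is less than $1$. Since $\Phi\le1$, the sequence $\Phi$ is then a supermartingale.

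Suppose instead that $y_j<A$. With probability at least $c_1^J$ the first $J$ samples are aligned. By (10), stage $j$ or $j+1$ is then running, at a rate we call $\gamma$, with statistic $s\asymp J$. Apply (7) to the next $N=\lceil J^{2.1}\rceil$ samples. For fixed $J$ and large $k$, the changes in the statistic and in $-\theta/\gamma$ over these steps differ from the sums in (7) by $O(1)$.

Let $t_\mp$ be the times at which $B$ first reaches $-s\pm J^{0.95}$. With probability tending to one as $J\to\infty$, we have $t_+<N-1$ and $t_+-t_-\le J^{1.95}$, and the stage ends between $t_-$ and $\lceil t_+\rceil$. Its remaining displacement is then $-\gamma(W_{t_-}+o(J))$.

By independence and Brownian scaling, $W_{t_-}/(s-J^{0.95})$ has a fixed law, and this law has no atoms. So for a large constant $J$, the stage ends at distance at least $2A\gamma$ from $\theta_\star$ with conditional probability at least $1/2$. Thus $\min(\Phi_{j+1},\Phi_{j+2})\le2^{-1/2}$ with probability at least $c$.

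In both cases $\mathbb E(\Phi_{j+2}\mid\mathcal G_j)\le(1-c)\Phi_j$. Hence $\mathbb E\Phi_{l_1}\le Ck^{-c_2}$ for some $c_2>0$. Put $y=k^{c_2}$. The probability of being alive at $l_1$ with $y_{l_1}\le y$ is at most $Ck^{-c_2/2}$.

If $y_{l_1}>y$ and $\sqrt{e_{l_2}}\le\gamma_{l_1}$, then $\sum_{0\le i<l_2-l_1}\rho^i\tau_{l_1+i}\ge cy$. This forces $\tau_{l_1+i}\ge c'y\rho^{-i/2}$ for some $i$. By (17), it happens without killing with probability at most $Cy^{-1/2}$. This proves (16).

**Step 3: Upper recursion.** Discard the event in (16). Discard also the event that some long stage $l\ge\lambda/10$ leaves $e_{l+1}\notin[\gamma_l^{5/4},\gamma_l^{1/2}]$. By (13) and (16), these have probability at most $Ck^{-c}$. By (15), they contribute at most $Ck^{-1-c}$ to $m_k$.

On the remaining event, let $l\ge\lambda/10$ be the last long stage before $k$. By (14), $e_{l+1}/2\le e_j\le2e_{l+1}$ for $l<j\le k$. If $l>3\lambda$, this gives $e_k\le Ck^{-3/2}$. For the other values of $l$, condition on $\mathcal G_{l+1}$ and use (12):

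$$m_k\le C\sum_{\lambda/10\le l\le3\lambda}\mathbb E\big[e_{l+1}\exp(-cke_{l+1});\mathcal A_l\big]+Ck^{-1-c}.$$

Now use $xe^{-cx}\le C\min(x,1,1/x)$ and integrate the tails in (13). The $l$th term is at most

$$\frac Ck\Big(u_l\min\{k\gamma_l,(k\gamma_l)^{-1/2}\}+\gamma_l^c\Big).$$

The minima have a bounded sum over $l$. With (11) we conclude that

$$m_k\le\frac Ck\max_{\lambda/10\le l\le3\lambda}m_l+Ck^{-1-c}.\tag{18}$$

**Step 4: Lower recursion.** Let $\mathcal D_{l,k}$ be the event that stage $l$ is long, that $e_{l+1}\in[\gamma_l/C_1,C_1\gamma_l]$, and that stages $l+1,\dots,k-1$ are short. Take the constant $C_1$ large. By (14), the squared error stays of order $\gamma_l$ during those short stages. By (13) and (11),

$$\mathbb P(\mathcal D_{l,k})\ge\Big(\frac{u_l}2-C\gamma_l^c\Big)_+\prod_{l<j<k}\big(1-C\gamma_l-C\gamma_j^{1/8}\big)\ge c\,(u_l-C\gamma_l^c)_+\,e^{-Ck\gamma_l}.\tag{19}$$

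Also $m_k\ge c\gamma_l\,\mathbb P(\mathcal D_{l,k})$.

By (16), $\sum_lu_l=\infty$, so $u_l\ge l^{-2}$ for infinitely many $l$. Using an arbitrarily large fixed such $l$ in (19) gives $m_k\ge e^{-o(k)}$. In particular, $m_{\lceil\lambda\rceil}\ge k^{-o(1)}$.

By (11), one of $l=\lceil\lambda\rceil$ and $l=\lceil\lambda\rceil+1$ satisfies $u_l\ge cm_{\lceil\lambda\rceil}$. This dominates the term $C\gamma_l^c$ in (19). For that $l$,

$$\mathbb P(\mathcal D_{l,k})\ge cm_{\lceil\lambda\rceil},\qquad m_k\ge\frac ck\,m_{\lceil\lambda\rceil}.\tag{20}$$

**Step 5: Proof of (a).** The derivative of $\log\Psi(t)$ with respect to $\log t$ lies in $[0,3]$. Hence $\Psi(l)\asymp\Psi(\log k)=\Psi(k)/k$ whenever $l\asymp\log k$. With $w_k=m_k\Psi(k)$, the recursions (18) and (20) give

$$c\,w_{\lceil\lambda\rceil}\le w_k\le C\Big(1+\max_{l\le3\lambda}w_l\Big).$$

Two applications of $k\mapsto3\lambda(k)$ bring a large $k$ below $\log k$. So $O(\log^*k)$ iterations reach a fixed finite range of indices. For the lower bound this range can be chosen so that $m_l>0$ on it, by Step 4. Therefore

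$$m_k=e^{O(\log^*k)}/\Psi(k).\tag{21}$$

For the upper bound at iteration $n$, choose $k\asymp\log n$ with $\gamma_k\asymp n^{-1/4}$. Theorem 1 gives $\mathbb P(n_k>n)\le Cn^{-1/2}$. Lemma 1(i), applied from time $n_k$, then gives

$$\mathbb E\|\theta_n-\theta_\star\|^2\le2m_k+Cn^{-c}.$$

For the lower bound, choose $k\asymp\log n$ with $\gamma_k\asymp n^{-2}$, and take $l$ as in (20). Theorem 1 gives $\mathbb P(n_{l+1}>n)\le Ck^2/n$. Stages of index at least $k$ move the iterate by at most $C/n$ before iteration $n$. So $\|\theta_n-\theta_\star\|^2\ge c/k$ on $\mathcal D_{l,k}\cap\{n_{l+1}\le n\}$, and

$$\mathbb E\|\theta_n-\theta_\star\|^2\ge\frac ck\big(m_{\lceil\lambda\rceil}-Ck^2/n\big).$$

Both bounds in (a) now follow from (21).

**Step 6: Proof of (b) and (c).** Apply the Borel–Cantelli lemma to (15), Theorem 1 and Lemma 1(i). Almost surely, for all large $k$, we have $\tau_k\le\gamma_k^{-3}$ and the squared error throughout stage $k$ is at most $2t_k$. The stage running at iteration $n$ thus has index between $c\log n$ and $n$. Hence eventually $\|\theta_n-\theta_\star\|^2\le C(\log\log n)^2/\log n$.

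By (16), there are infinitely many long stages almost surely. If $l$ is one of them, let $l'$ be the next. By (11)–(14), the probability that stage $l$ is long and one of the inequalities

$$l^{-4}\gamma_l\le e_{l+1}\le l\gamma_l,\qquad l^{-3}/\gamma_l\le l'-l\le l^5/\gamma_l$$

fails is $O(l^{-2})$. So they hold for all large long stages.

At iteration $n=n_{l'}+\lfloor\gamma_{l'}^{-1/4}\rfloor$ we have $\log n\ge cl'$, and

$$\|\theta_n-\theta_\star\|^2\ge\frac{e_{l+1}}2\ge\frac{c}{l'(\log l')^7}\ge\frac{c}{\log n\,(\log\log n)^7}.$$

This proves (b).

Finally, $e^{cl}\le l'\le e^{Cl}$. For large $l$ this gives $cl'/2\ge e^{cl/2}$ and $2Cl'\le e^{2Cl}$. The index of the $j$th long stage therefore has $\log^*$ equal to $j+O(1)$, which proves (c). ∎

### A.5 Proof of Theorem 4

Fix $\delta>0$, small in terms of $a$. By Borel–Cantelli, events of probability $O(\gamma_k^c)$ occur only finitely often. For all large $k$ we may thus assume that the conclusions of Lemma 1 hold from the start of stage $k$. By Theorem 1, we may also assume that $\tau_k\le\gamma_k^{-2-\delta}$.

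**Step 1: Upper bound $-a/2$.** If $e_k\ge\gamma_k^{a/2-\delta}$, then Lemma 1(iii) and the burn-in give $\tau_k>\gamma_k^{-1-\delta}$. Once a stage $l$ has run for $\gamma_l^{-1-\delta}$ steps, Lemma 1(i), applied in that stage and all later ones, keeps the squared error below $C\gamma_l^{1-2\delta}$ forever. If instead $e_k<\gamma_k^{a/2-\delta}$, then Lemma 1(i) gives $e_{k+1}\le C\gamma_k^{a/2-\delta}$. So the squared error is at most $C\gamma_k^{a/2-\delta}$ throughout every large stage $k$.

Let iteration $n$ fall in stage $k$. Then $k=O(\log n)$, because $b_{k-1}\le n$. If $n\le(k+1)\gamma_k^{-1-\delta}$, the squared error is at most $n^{-a/2+O(\delta)}$.

Otherwise some stage $l\le k$ has already run for $n/(k+1)>\gamma_l^{-1-\delta}$ steps, and $l$ is large when $n$ is. Since $n/(k+1)\le\gamma_l^{-2-\delta}$, the squared error is at most $C\gamma_l^{1-2\delta}\le n^{-1/2+O(\delta)}$.

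**Step 2: Small errors go undetected.** Suppose that $e_k\le\gamma_k^{a/2+\delta}$. Apply Lemma 2 with $r^2=\gamma_k^{a/2+\delta}$ and $N=\lceil\gamma_k^{-a-\delta/2}\rceil$. Outside probability $C\gamma_k^c$, it gives $S_n=B_n+O(\gamma_k^c\sqrt{b_k})$ for $n\le N$. By the reflection principle,

$$\mathbb P(\tau_k>tb_k\mid\mathcal G_k)\le Ct^{-1/2}+C\gamma_k^c\quad(t\ge1).\tag{22}$$

For $tb_k>N$ this follows from the case $tb_k=N$. In particular, such stages eventually have $\tau_k\le\gamma_k^{-a-\delta}$.

**Step 3: Lower bound for $a<1$.** We claim that almost surely $\tau_k>\gamma_k^{-a-3\delta}$ infinitely often.

First assume the claim. By Step 2, each large such stage has $e_k>\gamma_k^{a/2+\delta}$. By Lemma 1(iii), it lasts more than $1/(8L\gamma_k)$ steps. By Lemma 1(ii), its squared error after $\lfloor1/(8L\gamma_k)\rfloor$ steps is at least $e_k/4$. At that iteration $n\ge c/\gamma_k$, so the squared error is at least $cn^{-a/2-\delta}$.

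To prove the claim, suppose that $\tau_j\le\gamma_j^{-a-3\delta}$ for all large $j$. Let $U_j^*$ be the maximum norm of the martingale in (5) during stage $j$. Then

$$\sqrt{e_{j+1}}\ge(1-\gamma_j^c)\sqrt{e_j}-C\gamma_j(U_j^*+1).$$

Since $e_j\to0$ by Step 1, iterating gives

$$\sqrt{e_{k+1}}\le C\sum_{j>k}\gamma_j(U_j^*+1).\tag{23}$$

By Azuma's inequality, $U_j^*\le\gamma_j^{-a/2-2\delta}$ eventually, so $e_j\le\gamma_j$ eventually. It therefore suffices to show that, for each $m$, the event

$$\mathcal E=\{\tau_j\le\gamma_j^{-a-3\delta}\text{ and }e_j\le\gamma_j\text{ for all }j\ge m\}$$

has probability zero.

Put $\sigma_k=\gamma_k\sqrt{b_k}$. When $e_j\le\gamma_j$, (22) and Doob's inequality give

$$\mathbb P(U_j^*>y\sqrt{b_j}\mid\mathcal G_j)\le Cy^{-1/2}+C\gamma_j^c.$$

Take $y=y_0\rho^{-(j-k)/4}$ with $y_0$ large, and note that $\sigma_j\le C\rho^{(j-k)/2}\sigma_k$. By (23), there is a constant $A$ such that, for large $k$, $\mathbb P(\mathcal E\mid\mathcal G_{k+1})\le1/2$ whenever $\sqrt{e_{k+1}}>A\sigma_k$.

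Now consider a stage $k$ with $e_k\le\gamma_k$. Since $\gamma_kb_k\to0$, inequality (5) and Lemma 2 give, in the time of that stage,

$$\Delta_{b_k+1}=\Delta_0-\gamma_kW_{b_k+1}+o_P(\|\Delta_0\|+\sigma_k),\qquad S_{b_k+1}=B_{b_k+1}+o_P(\sqrt{b_k}).$$

The processes $W$ and $B$ are independent, and $\Sigma\ne0$. So with probability at least $c$, uniformly in $\Delta_0$, the stage ends at step $b_k+1$ with $\sqrt{e_{k+1}}>A\sigma_k$. Hence $\mathbb P(\mathcal E\mid\mathcal G_k)\le1-c/2$ for all large $k$. Lévy's zero-one law gives $\mathbb P(\mathcal E)=0$.

**Step 4: The case $a=1$.** By Step 1, $e_k\le\gamma_k^{1/3}$ eventually. Fix $t>b$, apply (8) with $N=\lceil t/\gamma_k\rceil$, and drop the nonnegative sum. When $e_k\le\gamma_k^{1/3}$ and $k$ is large,

$$\mathbb P(\gamma_k\tau_k\ge t\mid\mathcal G_k)\ge\mathbb P(B>0\text{ on }[b,t])-o(1)\ge c/\sqrt t,$$

where $c$ does not depend on $t$.

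Choose $t$ large in terms of $\delta$. A Chernoff bound and Borel–Cantelli show that eventually

$$\sum_{(1-\delta)k\le j<k}\gamma_j\tau_j\ge c\,\delta k\sqrt t\ge\frac2\mu\log\frac1{\gamma_k}.$$

Apply Lemma 1(i) from the start of stage $\lceil(1-\delta)k\rceil$. It bounds the squared error throughout stage $k$ by $\gamma_k^{1-O(\delta)}$. Step 2 then gives $\tau_k\le\gamma_k^{-1-\delta}$ eventually, so $n\le C\gamma_k^{-1-\delta}$ during stage $k$. Hence $\|\theta_n-\theta_\star\|^2\le n^{-1+O(\delta)}$.

Letting $\delta\to0$ along a sequence in Steps 1, 3 and 4 completes the proof. ∎
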